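# Dictionary learning is unique with k+1 measurements and about m² samples, and with no fewer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hillar and Sommer proved that one finite set of $k$-sparse vectors suffices to identify every dictionary with $m$ columns that satisfies the spark condition of compressed sensing. That condition requires $\min(2k,m)$ measurements, and the published bounds on the size of the set exceed $\binom{m}{k}$. We assume only that every $k+1$ columns are independent, which is possible with $k+1$ measurements, the fewest that permit identification. Under this weaker hypothesis, we show that the least number of sparse vectors that identifies every dictionary is $(1+o(1))m^2$, uniformly over all sparsities $2\le k<m$. Nothing is assumed about the learned dictionary beyond its size. The upper bound combines a parameter count with an incidence inequality. The lower bound holds for arbitrary sparse vectors and comes from point configurations with almost as many independent incidences as degrees of freedom.

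**Index Terms**—Dictionary learning, sparse coding, compressed sensing, sample complexity, incidence geometry

## I. INTRODUCTION

Sparse coding [1] explains each point of a data set as a combination of a few columns of a dictionary. In the noiseless model, a data point is

$$\mathbf y=A\mathbf a, \tag{1}$$

where $A\in\mathbb R^{n\times m}$ and the code $\mathbf a\in\mathbb R^m$ is *$k$-sparse*, meaning that it has at most $k$ nonzero entries. When $n<m$, the vector $\mathbf y$ is a subsample of its code. Compressed sensing [2] recovers $\mathbf a$ from $\mathbf y$ when $A$ is known. Its basic requirement is the *spark condition*:

$$\text{every }\min(2k,m)\text{ columns of }A\text{ are linearly independent.} \tag{2}$$

In dictionary learning, $A$ is unknown too. A learner sees $N$ samples and looks for $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$ with

$$A\mathbf a_i=B\mathbf b_i,\qquad i=1,\dots,N. \tag{3}$$

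The best outcome one can hope for is

$$A=BPD, \tag{4}$$

with $P$ a permutation matrix and $D$ an invertible diagonal matrix. The ACS (adaptive compressed sampling) Theorem of Hillar and Sommer [3] provides codes $\mathbf a_1,\dots,\mathbf a_N$ for which (3) implies (4), and $\mathbf b_i=PD\mathbf a_i$, for *every* $A$ satisfying (2). Their proof uses Ramsey theory, and their $N$ is a tower of exponentials.

This guarantee has two costs: the number $n$ of measurements and the number $N$ of samples. Uniqueness is impossible for $n\le k$, since then any $B$ of rank $n$ solves (3). The weakest useful hypothesis of the form (2) is therefore

$$\text{every }k+1\text{ columns of }A\text{ are linearly independent.} \tag{5}$$

Call a list of $k$-sparse codes *universal* if (3) implies (4) for every $n$ and every $A$ satisfying (5).

**Problem 1:** Do universal lists exist? If so, what is their least length $N(m,k)$?

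For $k=1$ the answer is easily seen to be $m$. We show that for all other $k<m$ it is asymptotic to $m^2$.

The closest earlier results are the following. Under (2), Hillar and Sommer [4] reduced their bound to $k\binom mk^2$. Garfinkle and Hillar [5] reduced it to $(k-1)\binom mk+1$ codes on each member of a suitable family of supports, such as the $m$ cyclic intervals, and proved stability under noise. They need $A$ to be injective only on unions of two of these supports, which still takes $n\ge 2k$ when two supports are disjoint. They leave the necessary number of samples as an open problem. The count $(k+1)\binom mk$ is available under extra assumptions on the learned factorization [6], or when $A$ is fixed before the codes are drawn [4].

For $A$ of full column rank, Cohen and Gillis [7] need only $O(m^3/(m-k)^2)$ samples, but this excludes subsampling. Identification from $n=k+1$ measurements was proposed by Georgiev, Theis and Cichocki [8], using samples on all $\binom mk$ supports; see [7] for a counterexample to the deterministic form of their criterion. Recently, Peng, Kleinberg and Garg [9] proved uniqueness against competing dictionaries of other sizes and sparsities, assuming (2) and infinitely many codes on every support.

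Section II states our theorems and Section III discusses them. Section IV proves the upper bound, beginning with an easier version, and Section V proves the lower bound. The geometric constructions needed there are in the Appendix.

## II. THE RECONSTRUCTION THEOREM

**Theorem 1:** For every $\varepsilon>0$ there is an $m_0$ such that, for all $m\ge m_0$ and $2\le k<m$, there are

$$N\le(1+\varepsilon)m^2$$

$k$-sparse vectors $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^m$ with the following property. Let $n$ be arbitrary, let $A\in\mathbb R^{n\times m}$ satisfy (5), and let $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$ satisfy (3). Then $A=BPD$ as in (4). Moreover, $\mathbf b_i=PD\mathbf a_i$ for all but at most $(k+1)(m-k-1)$ indices $i$, and for all $i$ if $A$ satisfies (2).

**Remark 1:** Condition (2) implies (5), so Theorem 1 gives the full conclusion of the ACS Theorem with quadratically many samples. Section IV also gives a finite list for each $m<m_0$. Thus $N\le Cm^2$ suffices for all $m$ and $k$, with $C$ an absolute constant.

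**Remark 2:** Without (2), some exceptional codes must be allowed. Let $m\ge k+2$, let $\mathbf a_1$ have $k$ nonzero entries, and take two indices $x,y$ outside its support. A generic $A$ subject to $A\mathbf a_1=A_x+A_y$ satisfies (5), and its first sample has two $k$-sparse codes.

**Remark 3:** Once the supports are chosen, the nonzero entries may be drawn independently and uniformly from $[0,1]$. With probability one, the resulting list works for all $A$ at once.

No choice of codes, however special, does asymptotically better.

**Theorem 2:** For every $\varepsilon>0$ there is an $m_0$ such that the following holds for all $m\ge m_0$, $2\le k<m$ and $n\ge k+1$. Given any $N\le(1-\varepsilon)m^2$ $k$-sparse vectors $\mathbf a_i\in\mathbb R^m$, there are $A,B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$ such that (3) and (5) hold, but (4) fails for all $P$ and $D$.

**Corollary 1:** As $m\to\infty$,

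$$\max_{2\le k<m}\left|\frac{N(m,k)}{m^2}-1\right|\longrightarrow0 .$$

The following count explains why $k$ disappears from the answer. Replace the column $A_1$ by $A_1+A_2$. This harms only codes that use index 1 and avoid index 2, which for a typical pair of indices is a fraction of about $k(m-k)/m^2$ of the list. Up to a change of basis, a $(k+1)\times m$ dictionary has about $k(m-k)$ parameters, and one parameter can be spent to give one harmed sample a second code. The two quantities balance at $N=m^2$. Theorem 2 shows that almost all of these parameters can be spent without violating (5). Theorem 1 shows that no other change of dictionary is cheaper.

## III. DISCUSSION

The proofs in [3]–[5] use a Ramsey or pigeonhole argument to find many samples sharing one learned support, and so they pay for all $\binom mk$ possible supports. Our proof never looks for a repeated learned support. It bounds the number of samples that can be coded from a wrong subspace, and it shows that a wrong dictionary forces more such samples than the bound allows. Parameter counts have been used in dictionary learning before, notably by Sitharam, Tarifi and Wang [10] and in [9]. Here the count must cover every $A$, including those that depend on the codes, and it must not lose a constant factor.

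The results have limits. Theorem 2 concerns the class (5); fewer samples may suffice for the smaller class (2). Our codes are random rather than explicit. We do not treat noise, and we give no efficient algorithm for solving (3).

*Implications for theoretical neuroscience:* In the model of [11], one brain region learns the sparse activity of another through $n$ fibers. Theorem 1 shows that $k+1$ fibers, rather than $2k$, are enough to determine the receiver's dictionary, after a number of patterns that is quadratic in the size of the population.

*Implications for applications:* A single list of about $m^2$ training codes identifies every measurement device satisfying (5), even if the learner is never told the codes. Once $A$ is known, (5) guarantees that almost every further $k$-sparse vector is determined by its subsample [8], [12].

## IV. PROOF OF THEOREM 1

The proof has three parts: a parameter count (Lemma 1), an incidence inequality (Lemma 2), and a uniform sampling bound (Lemma 3).

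Write $[m]=\{1,\dots,m\}$, $\ell=m-k$ and $\kappa=k/m$. For $S\subseteq[m]$, let $A_S$ be the corresponding submatrix and let $H_S=\operatorname{Span}\{A_S\}$. Real numbers are *generic over* a field if they are algebraically independent over it. If no field is named, it is the one generated by all numbers chosen earlier.

We shall choose $k$-element supports $S_1,\dots,S_N$, with repetitions allowed. The $kN$ nonzero entries of the $\mathbf a_i$ are then taken generic over $\mathbb Q$.

Suppose that (3) and (5) hold. Multiplication by a generic $(k+1)\times n$ matrix preserves the rank of every set of at most $k+1$ columns of $[A\;B]$, so we may assume $n=k+1$. For $|S|=k$, the space $H_S$ is then a hyperplane, and it contains $A_j$ exactly when $j\in S$. The *weight* $w(p)\le k+1$ of a nonzero vector $p$ is the least number of columns of $A$ whose span contains $p$.

Let $J$ be the set of $j$ for which $A_j$ is not a multiple of a column of $B$, and put $t=|J|$. The columns of $A$ are pairwise nonparallel, so (4) holds if $t=0$. In general, up to order and scale, $B$ consists of the $A_j$ with $j\notin J$ and $t$ further vectors, which we call *new columns*. A new column that is zero or parallel to a column of $A$ is redundant and may be replaced by $A_1+A_2$. We therefore assume that every new column has weight at least 2.

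For a $k$-set $S$, let $\alpha(S)=|S\cap J|$, and let $\beta(S)$ be the number of new columns in $H_S$. Call $S$ *deficient* if $\beta(S)<\alpha(S)$. In that case $H_S$ contains fewer than $k$ columns of $B$, so it is not spanned by columns of $B$. For any distribution of $S$,

$$\mathbb E\big[\alpha\,\mathbf 1_{\rm deficient}\big]\ \ge\ \mathbb E[\alpha-\beta]. \tag{6}$$

**Lemma 1:** Let $I$ be a set of indices $i$ for which the span of the columns of $B$ used by $\mathbf b_i$ differs from $H_{S_i}$, as happens when $S_i$ is deficient. Put $U=\bigcup_{i\in I}S_i$. Then

$$|I|\le k(\ell-1)+\min(|U|,\ell-1)+\sum_{p\text{ new}}\big(w(p)-1\big). \tag{7}$$

In particular, $|I|\le3km$.

*Proof:* Change coordinates so that $k+1$ columns of $A$ form the identity. Among the other $\ell-1$ columns, rescale each one outside $U$ so that it has an entry equal to 1. This rescaling does not affect the samples indexed by $I$. Write each new column $p$ as a combination of $w(p)$ columns of $A$, and rescale $p$ so that one coefficient is 1. The entries of $A$ and these coefficients generate a field $F$ whose transcendence degree $\Delta$ is at most the right side of (7).

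For $i\in I$, the columns used by $\mathbf b_i$ span a space of dimension at most $k$ that differs from $H_{S_i}$. Hence the $k$ nonzero entries of $\mathbf a_i$ satisfy a nontrivial linear equation over $F$. Adjoining these entries for all $i\in I$ gives $k|I|\le\Delta+(k-1)|I|$. ∎

This already proves the statement about codes. If $A=BPD$ and $\mathbf b_i\ne PD\mathbf a_i$, then $\mathbf b_i$ uses a column outside $H_{S_i}$. By (7) with $t=0$, this happens for at most $(k+1)(\ell-1)$ indices. If the original matrix $A$ satisfies (2), it never happens. It remains to choose supports for which $t\ge1$ always contradicts (7).

**Lemma 2:** Let $k\ge1$, and let $A\in\mathbb R^{(k+1)\times m}$ satisfy (5). Let $S$ be a uniform $k$-subset of a set $V\subseteq[m]$ with $|V|>k$, and let $p\neq0$. For $w\ge1$, the probability $\mu$ that $p$ lies in $H_S$ and has at least $w$ nonzero coefficients in the basis $A_S$ satisfies

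$$\mu\le\frac{k}{k+w(|V|-k)}. \tag{8}$$

Also, $\Pr(p\notin H_S)\ge w(p)/(k+1)$.

*Proof:* Take a set $S$ counted by $\mu$. Remove an index $x$ that has a nonzero coefficient in $p$, and add an index $y\in V\setminus S$. The resulting set $S'$ has $p\notin H_{S'}$, because $A_{S\cup\{y\}}$ is a basis. There are at least $w(|V|-k)$ such exchanges.

Conversely, $S'$ and $y$ determine $x$. Two choices of $x$ would put $p$ in two hyperplanes whose intersection is $H_{S'\setminus\{y\}}\subseteq H_{S'}$. Thus each $S'$ arises at most $k$ times, and $\mu\,w(|V|-k)\le(1-\mu)k$. This is (8).

For the last claim, obtain $S$ by deleting a random element from a random $(k+1)$-set. In the basis indexed by that set, $p$ has at least $w(p)$ nonzero coefficients. ∎

We can now prove the easier version of the theorem. Use every $k$-subset of $[m]$ as a support $3km+1$ times. By (8) with $w=2$, a uniform $S$ has $\mathbb E\beta\le tk/(m+\ell)$, while $\mathbb E\alpha=tk/m$. If $t\ge1$, then some $S$ is deficient by (6), and this contradicts Lemma 1. So universal lists exist for all $m$.

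To shorten the list, we sample the supports. Two published results control the sampling error.

- The number of zero-patterns of $s$ polynomials of degree at most $e$ in $\Delta$ variables is at most $(se+1)^\Delta$ (Heintz; see [13]).
- Suppose that a family of events induces at most $\Pi$ different subsets on any $2M$ points. Then, with probability at least $1-2\delta$, every event in the family satisfies $|\sqrt{\text{count}}-\sqrt{\text{mean}}|\le2\sqrt{\log(4\Pi/\delta)}$. Here "count" is its number of occurrences in $M$ independent draws and "mean" is the expected count. This is immediate from the two-sided relative deviation bounds in [14].

Combining them gives the following.

**Lemma 3:** Draw $M\le3m^2$ independent, identically distributed sets $S$. Attach to each possible $S$ at most $m$ polynomials of degree at most $m$ in a parameter $\theta\in\mathbb R^\Delta$. Consider events indexed by $\theta$ and by a label taking at most $2^\Delta$ values, where membership of $S$ is determined by $S$, the label, and which polynomials of $S$ vanish at $\theta$. With probability at least $1-m^{-2}$, all these events satisfy

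$$\big|\sqrt{\text{count}}-\sqrt{\text{mean}}\big|=O\big(\sqrt{\Delta\log m}\big).$$

In every application, the polynomials are $(k+1)\times(k+1)$ determinants, such as $\det[A_S\;p]$.

*Proof of Theorem 1:* Fix $\varepsilon<1/2$. It suffices to construct at most $(1+3\varepsilon)m^2$ supports. There are three ranges of $k$. In each, the stated estimates hold with probability $1-o(1)$, uniformly in $k$ and simultaneously for all $A$, $J$ and new columns. Assume that $t\ge1$.

*Case 1: $k\le m/\log^7m$.* Put $h=\lceil k\log^3m\rceil$, and partition $[m]$ into blocks with sizes between $h$ and $2h$. From each block $V$ draw $\lceil(1+\varepsilon)m|V|\rceil$ uniform $k$-subsets, called *local* supports. Also draw $\lceil\varepsilon m^2\rceil$ uniform $k$-subsets of $[m]$, called *global* supports.

Suppose first that $t\le\log^2m$. Fix $j\in J$, and let $V$ be its block. By Chernoff's bound, $j$ lies in $(1+\varepsilon+o(1))km$ local supports. A new column $p$ is nonzero modulo $A_j$. Applying (8) in that quotient, with $k-1$ in place of $k$ and with $w=1$, gives

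$$\Pr(p\in H_S\mid j\in S)\le\frac{k-1}{|V|-1}\le\frac1{\log^3m}.$$

Apply Lemma 3 with parameter $(A_V,p)$ and label $j$. Here $\Delta=O(kh)$, so $\Delta\log m=O(km/\log^3m)$. Hence only $O(km/\log^3m)$ local supports have both $j\in S$ and $p\in H_S$. Summing over the $t$ new columns, we find $(1+\varepsilon-o(1))km$ local supports that contain $j$ and whose hyperplanes contain no new column. They are deficient and lie in $V$. But (7) bounds their number by $km+2h+kt=(1+o(1))km$, a contradiction.

Now suppose that $t>\log^2m$, and put $\lambda=t\kappa$. A global support has $\mathbb E\alpha=\lambda$ and $\mathbb E\alpha^2\le\lambda+\lambda^2$. By (8), $\mathbb E\beta\le tk/(m+\ell)\le0.6\lambda$. Inequality (6) and Cauchy–Schwarz give

$$\Pr(S\text{ is deficient})\ge\frac{(0.4\lambda)^2}{\lambda+\lambda^2}\ge0.08\min(\lambda,1).$$

So the mean number of deficient global supports is at least $0.08\,\varepsilon km\log^2m$. Apply Lemma 3 with $A$ and all new columns as the parameter, and with label $J$. Since $\Delta=O(km)$, the count is $1+o(1)$ times the mean. It therefore exceeds $3km$, contradicting Lemma 1.

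*Case 2: $k,\ell>m/\log^7m$.* Put $\sigma=\lceil m^{0.3}\rceil$, $g=\lceil m^{0.4}\rceil$ and $q=\lceil(1+\varepsilon)m^2/g\rceil$. Draw $g$ independent uniform blocks $V\subseteq[m]$ of size $k+\sigma$, and draw $q$ uniform $k$-subsets from each. Let $\hat{\mathbb E}$ denote the average over these $gq$ supports.

Apply Hoeffding's inequality to the $g$ independent blocks. Each index lies in a fraction $\kappa+O(m^{-0.15})$ of the supports, and each pair of indices lies in a fraction $\kappa^2+O(m^{-0.15})$. Expanding the square, we get

$$\hat{\mathbb E}\left(\frac{|S\cap W|}{|W|}-\kappa\right)^2=O(m^{-0.15})\quad\text{whenever }|W|\ge\sqrt m. \tag{9}$$

Since $1-\kappa>\log^{-7}m$, such a set $W$ is contained in only a fraction $O(m^{-0.1})$ of the supports.

Call an expansion of $p$ in columns of $A$ *long* if it has more than $(k+1)/2$ nonzero terms. Within a block, $p$ has a long expansion in $A_S$ with probability at most $2/\sigma$, by (8). This event is decided by the $k+1$ determinants in Cramer's rule, once $S$ is extended by a fixed further index of $V$. After a change of coordinates, $(A_V,p)$ has $\Delta=(k+1)\sigma$ free entries. By Lemma 3, the fraction of supports in which $p$ has a long expansion is

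$$O\!\left(\frac1\sigma+\frac{k\sigma\log m}{q}\right)=O(m^{-0.25}).$$

By (5), $p$ has at most one expansion that is not long. If it exists, it has $w(p)$ terms, and it is available in $A_S$ only if $S$ contains all of their indices. Thus a new column lies in $H_S$ for a fraction at most $\kappa^2+O(m^{-0.1})$ of the supports. If $w(p)\ge\sqrt m$, the fraction is $O(m^{-0.1})$.

Let $\varphi$ be the proportion of new columns with weight at least $\sqrt m$, and let $\delta$ be the proportion of deficient supports. From (6) and (7), respectively,

$$\hat{\mathbb E}\big[(\alpha/t)\mathbf 1_{\rm deficient}\big]\ge\kappa(1-\kappa+\kappa\varphi)-O(m^{-0.1}), \tag{10}$$

$$(1+\varepsilon)\delta\le\kappa(1-\kappa)+\kappa\varphi\,t/m+O(m^{-1/2}). \tag{11}$$

If $t<\sqrt m$, then $\alpha/t\le1$ and (10) give $\delta\ge\kappa(1-\kappa)-O(m^{-0.1})$. If $t\ge\sqrt m$, then (9) with $W=J$ bounds the left side of (10) by $\kappa\delta+O(m^{-0.075})$, so that

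$$\delta\ge1-\kappa+\kappa\varphi-O(m^{-0.07}).$$

Either conclusion contradicts (11), since $\kappa$ and $1-\kappa$ both exceed $\log^{-7}m$.

*Case 3: $\ell\le m/\log^7m$.* Draw $N=\lceil(1+\varepsilon)m^2\rceil$ uniform $k$-subsets of $[m]$. Let $\nu(p)$ be the number of $i$ with $p\notin H_{S_i}$. By Chernoff's bound, each index is missed by $(1+o(1))N\ell/m$ supports, so this is also the value of $\nu(A_j)$. Any two given indices are both missed by $O(\ell^2+\log m)$ supports. We claim that every $p$ of weight $w\ge2$ satisfies

$$\nu(p)\ge(1-o(1))\frac Nm(2\ell+w-2). \tag{12}$$

Suppose that $w\le\log^3m$, and let $W$ be the support of a shortest expansion of $p$. If $S$ misses exactly one element of $W$, then $A_{S\cup W}$ is a basis and $p\notin H_S$. By inclusion–exclusion,

$$\nu(p)\ge(1-o(1))\frac{wN\ell}m-O\big(w^2(\ell^2+\log m)\big)=(1-o(1))\frac Nm\,w\ell .$$

This gives (12), because $w\ell-(2\ell+w-2)=(w-2)(\ell-1)\ge0$.

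Suppose that $w>\log^3m$. The two parts of Lemma 2 give

$$\Pr(p\notin H_S)\ge\max\left(\frac wm,\frac{w\ell}{m+w\ell}\right)\ge\frac1m\max\left(w,\tfrac12\ell\log^3m\right).$$

After a change of coordinates, $(A,p)$ has $\Delta=(k+1)\ell$ free entries, so $\Delta\log m$ is negligible compared with the mean of $\nu(p)$. The last maximum is at least $(1-o(1))(w+2\ell)$, and Lemma 3 gives (12).

It follows that $\nu(p)-\nu(A_j)>m(\ell+w(p)-2)$ for every new column $p$ and every $j$. By (6) and $\alpha\le t\le m$, the number of deficient supports is at least

$$\frac1t\Big(\sum_{p\text{ new}}\nu(p)-\sum_{j\in J}\nu(A_j)\Big)>m(\ell-1)+\sum_{p\text{ new}}\big(w(p)-1\big).$$

This contradicts (7). ∎

## V. PROOF OF THEOREM 2

The codes are now arbitrary, and we write $a_{ij}$ for the $j$th entry of $\mathbf a_i$. All generic choices are made over a field containing these entries. It suffices to treat $n=k+1$, since zero rows can be appended.

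The competing dictionary is always a shear, of the kind also used to describe feature absorption (see [9]):

$$B=A+A_2\mathbf u^\top,\qquad\mathbf u\ne0,\quad u_2=0. \tag{13}$$

If $A$ satisfies (5) and $u_j\ne0$, then $B_j$ is parallel to no column of $A$, because $k+1\ge3$. So (4) fails. On the other hand,

$$A\mathbf a=B\big(\mathbf a-(\mathbf u^\top\mathbf a)\mathbf e_2\big).$$

Thus $B$ codes the sample $A\mathbf a$ with $k$ terms unless $\mathbf a$ has exactly $k$ nonzero entries, avoids index 2, and has $\mathbf u^\top\mathbf a\ne0$. Call such a code *critical*. We must construct $A$ so that the critical samples have other representations.

In two of the three cases below, we first solve a limiting problem with a degenerate matrix and then perturb it. Give each index $j$ an integer *order* $\omega_j$. For $\mathbf a\ne0$, let $\operatorname{lead}(\mathbf a)$ be the vector that keeps only the nonzero entries of least order.

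**Lemma 4:** Let $\mathbf a_1,\dots,\mathbf a_d$ be nonzero, let $T_1,\dots,T_d$ be $k$-sets, and let $\mathcal Q$ be a family of $(k+1)$-sets. Suppose that $A\in\mathbb R^{(k+1)\times m}$ has the following properties.

1. The polynomials $\det[A\operatorname{lead}(\mathbf a_i)\;A_{T_i}]$ for $i\le d$, and $\det A_Q$ for $Q\in\mathcal Q$, vanish at $A$ and have linearly independent gradients there.
2. Every dependent $(k+1)$-set of columns outside $\mathcal Q$ has the form $T_i\cup\{x\}$, where $\operatorname{lead}(\mathbf a_i)$ is a multiple of $\mathbf e_x$ and $\det[A\operatorname{lead}(\mathbf a_i')\;A_{T_i}]\ne0$. Here $\mathbf a_i'\neq0$ is $\mathbf a_i$ with its entries in $T_i\cup\{x\}$ set to zero.

Then some $A'$ satisfies (5) and has $A'\mathbf a_i\in\operatorname{Span}\{A'_{T_i}\}$ for all $i$.

*Proof:* Put $\Lambda=\operatorname{diag}(\tau^{\omega_j})$. After division by a power of $\tau$, the vector $\Lambda\mathbf a_i$ is a polynomial in $\tau$ with constant term $\operatorname{lead}(\mathbf a_i)$. By property 1 and the implicit function theorem, there are real matrices $A(\tau)$, tending to $A$ as $\tau\to0$, with

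$$\det[A(\tau)\Lambda\mathbf a_i\;\;A(\tau)_{T_i}]=0,\qquad\det A(\tau)_Q=\tau\quad(Q\in\mathcal Q).$$

Take $\tau>0$ small. Sets that were independent remain so, and the sets in $\mathcal Q$ become independent. For a set as in property 2,

$$a_{ix}\tau^{\omega_x}\det[A(\tau)_x\;\;A(\tau)_{T_i}]=-\det[A(\tau)\Lambda\mathbf a_i'\;\;A(\tau)_{T_i}]\ne0 .$$

Hence $A'=A(\tau)\Lambda$ is as required. ∎

The next fact is proved in the Appendix.

**Proposition 1:** For each $\eta>0$ there is a $K$ such that, whenever $k,\ell\ge K$, some real $k\times(m-1)$ matrix has at least $(1-\eta)k\ell$ dependent $k$-sets of columns, with the following properties. No two of its dependent $k$-sets share $k-1$ elements, and their determinants have linearly independent gradients.

*Proof of Theorem 2:* We may assume that $\varepsilon<1$. Take $K$ from Proposition 1 with $\eta=\varepsilon/4$, and let $m$ be large.

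In Cases 1 and 2, use $\mathbf u=\mathbf e_1$. By averaging over ordered pairs of indices and relabeling, we may assume that the number $d$ of critical codes satisfies

$$d\le\frac{Nk\ell}{m(m-1)}\le(1-\varepsilon/2)k\ell .$$

Each critical support contains index 1. It suffices to apply Lemma 4 to the critical codes with sets $T_i$ that avoid index 1, since then $B_{T_i}=A_{T_i}$.

*Case 1: $k,\ell\ge K$.* Let $\bar A$ be given by Proposition 1, with columns indexed by $2,\dots,m$. For a generic vector $\mathbf g$, put

$$A=\begin{pmatrix}1&\mathbf g^\top\\0&\bar A\end{pmatrix},\qquad\omega_j=j .$$

Any $k+1$ columns of $\bar A$ have rank $k$, so the corresponding columns of $A$ are independent. The dependent $(k+1)$-sets of $A$ are therefore the sets $T\cup\{1\}$ with $T$ dependent in $\bar A$.

For each critical code, at most one such $T$ contains all $k-1$ of its indices other than 1. Since there are more than $d$ sets $T$, we can greedily assign distinct sets $T_i$ so that each $\mathbf a_i$ has an index outside $T_i\cup\{1\}$. Put the unassigned sets $T\cup\{1\}$ in $\mathcal Q$.

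Every $\operatorname{lead}(\mathbf a_i)$ is a multiple of $\mathbf e_1$, so Proposition 1 gives property 1. Every $\operatorname{lead}(\mathbf a_i')$ is a multiple of some $\mathbf e_j$ with $j\notin T_i\cup\{1\}$, which gives property 2.

*Case 2: $k<K$.* Here we must use all $k$ degrees of freedom of almost every column. Discard any critical code proportional to an earlier one, and put $\eta=\varepsilon/(40k^3)$. The *degree* of an index is the number of critical supports containing it. The degrees sum to at most $k^2m$.

Call an index *heavy* if it equals 1 or has degree above $k^2/\eta$. There are at most $\eta m+1$ heavy indices. Choose disjoint sets $R_1,R_2$, each consisting of $\lceil\eta m\rceil$ non-heavy indices of degree at most $2k^2$. Call all remaining indices *light*. Give the light indices distinct negative orders, the heavy indices order 0, and the indices in $R_1\cup R_2$ distinct positive orders. There are three types of critical codes.

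- Type I codes contain a light index. Their lead is a multiple of $\mathbf e_{x_i}$ for a light index $x_i$.
- Type II codes have only heavy indices. They equal their lead.
- Type III codes are the rest. Their lead is their heavy part. They meet $R_1\cup R_2$, so there are at most $4k^2\lceil\eta m\rceil$ of them.

We build $A$ in stages. First choose the heavy columns generically, together with the columns in a pool $Z$ of $\lceil\eta m\rceil$ light indices. For each type III code in turn, set aside a set $T_i$ of $k$ unused light indices. Choose $k-1$ of these columns generically, and let the last be a generic combination of them and $A\operatorname{lead}(\mathbf a_i)$.

Any $k-1$ columns of $T_i$ are generic over the earlier data. All $k$ span a hyperplane that contains an earlier column only if that column is parallel to $A\operatorname{lead}(\mathbf a_i)$. Hence any $k$ of the columns placed so far are independent. Their only dependent $(k+1)$-sets are the sets $T_i\cup\{1\}$ for which $\operatorname{lead}(\mathbf a_i)$ is a multiple of $\mathbf e_1$.

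Let $X$ be the set of light indices not yet placed. Then $|X|\ge(1-\varepsilon/4)m$. Give each $x\in X$ $k$ *slots*, so that there are at least $d+\varepsilon km/4$ slots. We put each code of type I or II in a slot and give each slot an *anchor* vector, as follows.

- Each $x\in X$ takes as many of its *own* codes, those with $x_i=x$, as fit. Let $X_1$ be the set of $x$ whose slots are now full, and let $X_2=X\setminus X_1$.
- Every other code of type I or II takes a free slot in $X_2$. Its anchor is $A_{x_i}$ for type I, where $x_i\notin X_2$, and $A\mathbf a_i$ for type II. An anchor belongs to at most $k^2/\eta$ codes, and at least $\varepsilon m/4$ indices always have a free slot. So we can avoid giving any $x$ the same anchor twice.
- Each slot holding an own code gets an anchor $A_z$ with $z\in Z$, different from the other anchors of $x$. A greedy choice uses each $z$ at most $\lceil3k/\eta\rceil$ times.
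- Each empty slot gets as its anchor a fresh generic vector that is not a column of $A$.

Apply Lemma 6 of the Appendix in dimension $k+1$, first to $X_1$ with the reservoir $R_1$, and then to $X_2$ with the reservoir $R_2$. Each time, $Y_0$ consists of the columns already placed, and $Y$ consists of $Y_0$ and the anchors. These vectors are pairwise nonparallel, by genericity and Lemma 6(a).

If code $i$ occupies slot $s$ of $x$, put $T_i=G_{x,s}\cup\{z\}$ when it is an own code with anchor $A_z$, and $T_i=G_{x,s}\cup\{x\}$ otherwise. Then $A_{T_i}$ spans $H_{x,s}$, which contains $A\operatorname{lead}(\mathbf a_i)$. No $T_i$ contains a heavy index.

We check Lemma 4 with $\mathcal Q=\emptyset$. For $x\in X_2$, only the equations in the slots of $x$ involve $A_x$. Their gradients in $A_x$ are nonzero normals of the hyperplanes $H_{x,s}$, and these are independent. Once these equations are removed, the same holds for each $x\in X_1$. Each remaining equation is of type III and has a nonzero gradient in its own columns $T_i$. This proves property 1.

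By Lemma 6(c), the dependent $(k+1)$-sets are the sets $T_i\cup\{1\}$ found above and the sets $T_i\cup\{x_i\}$ for codes of type I. The hyperplane of such a set contains no further column, by genericity and Lemma 6(a),(b). In the first case, $\operatorname{lead}(\mathbf a_i')$ is supported on a single index of $R_1\cup R_2$. In the second, it is either supported on a single light index or equal to the heavy part of $\mathbf a_i$. The image of that heavy part is nonzero and not parallel to the anchor, which is a light column, so it lies outside the hyperplane by Lemma 6(b). This proves property 2.

*Case 3: $\ell<K$.* Put $r=\ell-1$. By averaging and relabeling, at most $N\ell/m\le(1-\varepsilon)m\ell$ codes have exactly $k$ nonzero entries and avoid index 2. Choose $\mathbf u$ in (13) orthogonal to $m-2$ of them, or to all of them if there are fewer. At most $(1-\varepsilon)mr$ critical codes remain. If $r=0$, take $A$ to be the identity. Assume now that $r\ge1$.

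We construct the kernel of $A$. Split $[m]\setminus\{2\}$ into a set $R$ of size $\lceil\varepsilon m/2\rceil$ and its complement $X$. Greedily assign each critical code to some $x\in X$ in its support, with at most $r$ codes for each $x$. This is possible because a support misses only $\ell$ indices. Add copies of the all-ones vector until every $x$ has exactly $r$ assigned vectors $\mathbf a_i$.

By Lemma 5 of the Appendix, each $x$ has a list of $r^2$ indices of $R$, lying in the supports of all its assigned vectors, such that any two lists share at most one index. Split the list into $r$ groups $G_i$ of size $r$, one for each assigned vector.

Choose generic $g_z\in\mathbb R^r$ for $z\notin X$. Let $\phi_i$ be the linear functional with $\phi_i(g_z)=a_{iz}$ for $z\in G_i$. The $r$ functionals belonging to $x$ are generic, so the equations $\phi_i(g_x)=a_{ix}$ define $g_x$. We claim that any $r$ of the vectors $g_1,\dots,g_m$ are independent.

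The points $g_z/a_{iz}$ for $z\in G_i\cup\{x\}$ lie in the affine hyperplane $\phi_i=1$. The other $r-1$ equations confine $g_x/a_{ix}$ to a line that does not depend on the vectors of $G_i$. By genericity, this line misses the affine span of any $r-1$ points from $G_i$. Those $r-1$ points and $g_x/a_{ix}$ therefore span the hyperplane.

Pick one *pivot* from each group of $x$, and let $F$ be generated by the codes and all non-pivot $g_z$ with $z\notin X$. The pivots have transcendence degree $r^2$ over $F$, and each lies in an affine hyperplane defined over $F(g_x)$. So $g_x$ has transcendence degree at least $r^2-r(r-1)=r$ over $F$; that is, it is generic over $F$. Any $r-1$ other vectors $g_j$ depend on at most $r-1$ members of the list of $x$, and the pivots can be chosen to avoid these. Hence $g_x$ lies outside their span. The claim follows by induction on the number of indices from $X$.

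Take $A\in\mathbb R^{(k+1)\times m}$ with kernel $\{(\phi(g_j))_{j\le m}:\phi\text{ linear}\}$. By the claim, no nonzero kernel vector has $r=m-k-1$ zero entries, so (5) holds. For a critical code, the vector $\mathbf a_i-(\phi_i(g_j))_j$ has the same image as $\mathbf a_i$ and vanishes on the $\ell$ indices of $G_i\cup\{x\}$. It is thus supported in a $k$-set $T$ containing index 2. By (13), $\operatorname{Span}\{A_T\}=\operatorname{Span}\{B_T\}$, so $B$ codes this sample with $k$ terms. ∎

## APPENDIX: CONFIGURATIONS WITH MANY INCIDENCES

We begin with the standard greedy construction of graphs without short cycles.

**Lemma 5:** Fix $c$ and $\eta>0$, and let $M$ be large. Let $\Gamma$ be a graph of maximum degree at most $c$ on a set $X$ with $|X|\le M$, and let $R$ be a disjoint set with $|R|\ge\eta M$. Each $x\in X$ can be joined to a list $L(x)\subseteq R$, of any prescribed size at most $c$ and avoiding any $c$ prescribed elements, so that no new edge lies on a cycle of length at most 6. In particular, two lists share at most one element, and the lists of neighbors in $\Gamma$ are disjoint.

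*Proof:* Add the edges one at a time. At least half of $R$ always has degree at most $2c/\eta$, and we use only such vertices. All degrees then stay bounded, so only boundedly many vertices lie within distance 5 of $x$. Join $x$ to an allowed vertex outside this ball. ∎

The next lemma places many new points, each on as many prescribed hyperplanes as it has degrees of freedom, without creating unintended dependences.

**Lemma 6:** Fix $r\ge3$, $c$ and $\eta>0$, and let $M$ be large. Let $F\subset\mathbb R$ be a finitely generated field. Let $Y\subset F^r$ be a finite set of nonzero, pairwise nonparallel vectors, and let $Y_0\subseteq Y$ be such that any $r-1$ or fewer of its vectors are independent. Suppose that each $x$ in a set $X$ with $|X|\le M$ has $r-1$ distinct anchors $y_{x,s}\in Y$, and that no anchor is used more than $c$ times. Let the reservoir $R$ consist of $\lceil\eta M\rceil$ vectors in $\mathbb R^r$ that are generic over $F$.

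Then there are $(r-2)$-subsets $G_{x,s}\subseteq R$ such that the hyperplanes $H_{x,s}=\operatorname{Span}\{y_{x,s},G_{x,s}\}$ have the following properties.

- (a) The $r-1$ hyperplanes of $x$ meet in a line. A vector spanning it, also denoted $x$, lies in no proper subspace defined over $F$.
- (b) $H_{x,s}$ contains no vector of $F^r$ except multiples of $y_{x,s}$, and no vector of $R\cup X$ except those of $G_{x,s}\cup\{x\}$.
- (c) Any $r-1$ vectors of $Y_0\cup R\cup X$ are independent. Its dependent $r$-subsets not contained in $Y_0$ are exactly the sets $\{x,y_{x,s}\}\cup G_{x,s}$ with $y_{x,s}\in Y_0$.

*Proof:* Join two elements of $X$ if they share an anchor. Lemma 5 gives lists $L(x)$ of size $(r-1)(r-2)$, which we split into the groups $G_{x,s}$.

By genericity, $H_{x,s}$ contains no vector with coordinates in $F(R\setminus G_{x,s})$ except multiples of its anchor. So each successive hyperplane of $x$ lowers the dimension of the intersection by one, and all $r-1$ meet in a line. Scale $x$ to have a coordinate equal to 1. Its coordinates then lie in $F(L(x))$.

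The hyperplanes of $x$ other than $H_{x,s}$ meet in a plane that contains $x$, does not contain $y_{x,s}$, and does not depend on $G_{x,s}$. This plane, $y_{x,s}$ and any $r-3$ vectors of $G_{x,s}$ together span $\mathbb R^r$. It follows that $x$, $y_{x,s}$ and any $r-3$ vectors of $G_{x,s}$ span $H_{x,s}$.

Let $W\subseteq R$, and suppose that $v$ groups of $x$ are not contained in $W$. Pick a pivot outside $W$ in each of them, and let $F'$ be generated over $F$ by the non-pivot vectors of $R$. The pivots have transcendence degree $rv$ over $F'$, and each lies in a hyperplane defined over $F'(x)$. Hence $x$ has transcendence degree at least $v$ over $F'$, and therefore over $F(W)$. A normalized vector in a $j$-dimensional subspace defined over $F(W)$ has transcendence degree at most $j-1$ over that field. We conclude:

(∗) If no group of $x$ lies in $W$, then $x$ lies in no proper subspace defined over $F(W)$. If exactly one group $G_{x,s}$ lies in $W$, then $H_{x,s}$ is the only such subspace containing $x$.

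Taking $W=\emptyset$ proves (a). For (b), it remains to exclude $q\in H_{x,s}$ with $q\in X\setminus\{x\}$. Apply (∗) to $q$ with $W=G_{x,s}$. Some group of $q$ must lie in $W$. Since two lists share at most one element, this forces $r=3$ and $H_{x,s}=H_{q,s'}$ for some $s'$. Then $x$ and $q$ share an anchor, so their lists are disjoint, a contradiction.

For (c), let $Q$ be a set of at most $r$ vectors, not contained in $Y_0$. If $Q$ misses $X$, it is independent by genericity. Otherwise pick $x\in Q\cap X$, and let $W$ consist of $Q\cap R$ and the lists of the other members of $Q\cap X$. The span of $Q\setminus\{x\}$ is defined over $F(W)$, and each member of $Q\setminus\{x\}$ contributes at most one element to $W\cap L(x)$.

If $|Q|\le r-1$, then at most one group of $x$ lies in $W$. By (∗) and induction on $|Q|$, the set $Q$ is independent. Suppose that $|Q|=r$ and $Q$ is dependent. If at most one group of $x$ lies in $W$, then $Q$ spans some $H_{x,s}$ by (∗), and (b) shows that $Q$ has the stated form. For $r\ge4$ this is always so, because $r-1<2(r-2)$.

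The remaining case is $r=3$, $Q=\{x,q,q'\}$ and $L(x)=\{\rho,\rho'\}$, where $q$ contributes $\rho$ and $q'$ contributes $\rho'$. If $q,q'\in R$, then $\rho'\in\operatorname{Span}\{x,\rho\}$, contrary to (b). So we may assume that $q\in X$, with $L(q)=\{\rho,\rho''\}$. Now $\rho''\notin L(x)$, since there is no 4-cycle. If $q'\in X$, then also $\rho''\notin L(q')$, since there is no 6-cycle. The preceding argument therefore applies with $q$ in place of $x$. ∎

*Proof of Proposition 1:* Call a matrix $C$ *tame* if the following hold.

- Its entries are nonzero.
- Its vanishing minors have linearly independent gradients.
- Any two distinct singular square submatrices, with row sets $I,I'$ and column sets $J,J'$, satisfy $|I\triangle I'|+|J\triangle J'|>2$.

Tameness is preserved by transposition, and generic matrices are tame. If $C$ has $k$ rows, its singular square submatrices correspond to the dependent $k$-sets of columns of $[\mathrm{Id}\;C]$. The last condition says that no two of these sets share $k-1$ elements. So we need a tame $k\times(\ell-1)$ matrix with many vanishing minors. We build one block of fixed size and then tile.

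For the block, take $r\ge\max(3,1/\eta)$ and a large $M$. Apply Lemma 6 with $|X|=M$, with $Y=Y_0$ a set of $\lceil\eta M\rceil$ generic vectors, and with the anchors assigned cyclically. This gives exactly $(r-1)M$ dependent $r$-sets, and by (b) no two share $r-1$ elements. Change coordinates so that $r$ vectors of $Y_0$ form the identity, and let $C_0$ be the matrix of the other vectors.

The entries of $C_0$ are nonzero, because each dependent set contains only one vector of $Y_0$. The gradients are independent, because the column $x$ occurs only in its own $r-1$ determinants, whose gradients in $x$ are independent normals. Thus $C_0$ is tame. It has at most $r(1+2\eta)M$ entries, so it has at least $1-3\eta$ vanishing minors per entry.

Next, let $C$ and $C'$ be tame with the same number of rows, and let $\Lambda$ be a generic diagonal matrix. Consider a minor of $[C\;\;\Lambda C']$ with row set $I$ that uses columns from both parts. Its Laplace expansion is a sum over partitions $I=I_1\cup I_2$. Each term is a minor of $C$ on $I_1$, times a minor of $C'$ on $I_2$, times a monomial in $\Lambda$ that determines $I_2$.

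If $|I|=2$, both terms are nonzero. If $|I|\ge3$, there are three partitions that pairwise differ by one exchange. By tameness, the minor of $C$ vanishes for at most one of them, and so does the minor of $C'$. Some term is therefore nonzero, and so is the whole minor. The vanishing minors of $[C\;\;\Lambda C']$ are thus exactly those of its two parts. Minors from different parts use disjoint sets of at least two columns, so this matrix is tame.

By transposition, tame matrices can also be stacked vertically. Tile a $k\times(\ell-1)$ matrix in this way with rescaled copies of $C_0$, filling the margins with generic entries. For $k$ and $\ell$ large compared with the size of $C_0$, there are at least $(1-4\eta)k\ell$ vanishing minors. Replacing $\eta$ by $\eta/4$ finishes the proof. ∎
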